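# A Short Regret Proof for Group-Fair Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the fairness and regret guarantees that Satija, Lazaric, Pirotta and Pineau (2023) state for tabular reinforcement learning under demographic parity. The regret of every episode is charged to one quantity, the exploration bonus evaluated in the empirical model. A single likelihood-ratio supermartingale then bounds the sum of these bonuses. There is no burn-in analysis, no concentration of visit counts, and no comparison of empirical with true occupancy measures.

The published statement needs one correction: we show that its constants give linear regret on an instance with 100 groups. We prove the published regret bound, with a smaller lower-order term, for the unchanged algorithm when there are two groups. We prove it for every number of groups once a superfluous factor is deleted from the confidence radius. The fairness guarantee holds as published.

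## 1 Introduction

A learning system affects people while it explores. It is therefore natural to require fairness of every policy it deploys. Satija et al. (2023) formalize this for episodic Markov Decision Processes (MDPs): in each episode, the expected returns of any two groups must differ by at most $\epsilon$. Their algorithm plays a known fair policy when the data are insufficient. Otherwise it maximizes an optimistic objective over the policies it can certify as fair. Their main result (Theorems 3.1 and 3.2 of that paper) says that, with high probability, it is always fair and has regret $\tilde{\mathcal O}(\sqrt K)$ over $K$ episodes.

**Example 1 (Shared cost of exploration):** A lender considers offering an untested product to one of many groups. The offer makes that group's return less certain. To keep certifying parity, the lender may have to hold back all the other groups. One group earns the exploration bonus, while all the others pay for it.

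Any analysis must show that the bonus covers this cost, and that the bonuses have a small sum. We give a short argument for each.

### 1.1 Contributions and limitations

The original analysis splits the regret into three terms. It counts the fallback episodes through a self-bounding inequality and argues optimism one pair of groups at a time. It also imports its central estimate, on cumulative model error, from Liu et al. (2021, Lemmas D.4 and D.5). After the usual confidence bound (Lemma A.1), we replace all of this with two lemmas.

- **One inequality for all episodes (Lemma A.2).** Whether or not the algorithm falls back, its regret in an episode is at most twice the bonus of the deployed policy in the empirical model.
- **One change of measure (Lemma A.3).** We sum these bonuses as though a smoothed empirical model had generated the data. The price is a likelihood ratio, which is controlled by the fact that a multinomial probability is at most one.

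The only probabilistic tools are the Azuma–Hoeffding and Markov inequalities.

The published regret theorem cannot be proved verbatim for every number of groups, because it is false (Proposition 3.4). Its bonus does not cover the cost in Example 1. Corollary 3.3 recovers the full published bound, under the same assumptions, by changing one constant. We do not determine the smallest number of groups for which the original constants fail. The deep RL part of the original paper is outside our scope.

### 1.2 Related work

The algorithm descends from OptPess-LP of Liu et al. (2021), which builds on constrained bandit methods such as that of Pacchiano et al. (2021). Proving optimism by mixing the optimal policy with the safe one comes from these works, and Lemma A.2 uses that idea. Bura et al. (2022) and Yu et al. (2024) obtain sharper rates for other constrained MDP algorithms using Bernstein-type confidence sets. Kitamura et al. (2025) treat linear MDPs. These MDP analyses all bound the number of fallback episodes separately. Song et al. (2025) carry the design of Satija et al. to several tasks and state a bound of the same shape.

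Closest to our treatment of the fallback is Zuo and Stradi (2026). For a different algorithm, they charge the use of the baseline to accumulated uncertainty. They then compare estimated and true occupancy measures through sums of confidence widths and their squares. Lemma A.3 removes the need for such a comparison here.

The ingredients of Lemma A.3 are classical. The likelihood bound for add-constant predictors comes from universal coding (Krichevsky and Trofimov, 1981; Cesa-Bianchi and Lugosi, 2006, Chapter 9). Foster and Rakhlin (2023) apply it to each state-action pair of a tabular MDP and convert it into a bound on Hellinger error. We instead put the bonus directly into the likelihood-ratio supermartingale, so no distance between models is needed. We have not found this shortcut in earlier work. Losing a factor $1+1/H$ per step is familiar from Azar et al. (2017), and the pigeonhole bound on realized bonuses from Jaksch et al. (2010). Lemma A.1 is the standard value-difference argument (see Dann et al., 2017), reproved for completeness.

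## 2 Problem setting in episodic MDPs

There are $Z\ge2$ groups, $S$ non-sensitive states, $A$ actions and $H$ steps per episode. In the notation of Satija et al., $Z=|\mathcal Z|$, $S=|\tilde{\mathcal S}|$ and $A=|\mathcal A|$. A *cell* is a tuple $x=(h,z,s,a)$ of step, group, state and action. There are $D=HZSA$ cells, and each is visited at most once per episode.

An episode draws a group $z$ uniformly, and the group then stays fixed. (Appendix A.4 treats other distributions.) The first state has a known law $\tilde\mu_z$, and actions follow a policy $\pi_h(a|z,s)$. From cell $x$, the next state has an unknown law $P(\cdot|x)$. The learner observes two unknown rewards $r(x),l(x)\in[0,1]$ with additive noise. Given the history up to and including the current action, each noise variable $\zeta$ satisfies $\mathbb E e^{\lambda\zeta}\le e^{\lambda^2/4}$ for all real $\lambda$.

Let $Q$ be any nonnegative transition kernel whose rows sum to at most one. The occupancy measure $d$ of $\pi$ under $Q$ is defined by

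$$
\begin{aligned}
d(1,z,s,a)&=\pi_1(a|z,s)\,\tilde\mu_z(s),\\
d(h+1,z,s',a')&=\pi_{h+1}(a'|z,s')\sum_{s,a}d(h,z,s,a)\,Q(s'|h,z,s,a).
\end{aligned}\tag{1}
$$

For a function $g$ on cells, the group return and the overall return are

$$
J_z^\pi(g,Q)=\sum_{h,s,a}d(h,z,s,a)\,g(h,z,s,a),\qquad J^\pi(g,Q)=\frac1Z\sum_zJ_z^\pi(g,Q).
$$

Summing (1) over the action on the left gives linear equations that do not involve $\pi$. Every nonnegative solution $d$ of these equations is the occupancy measure of a policy, namely $\pi_h(\cdot|z,s)\propto d(h,z,s,\cdot)$, chosen arbitrarily where this vector is zero. So for fixed $Q$ the occupancy measures form a polytope, on which returns are linear (Altman, 1999).

### 2.1 Fairness and regret

Define the value and the fairness gap of a policy by

$$
v(\pi)=J^\pi(l,P),\qquad \Delta(\pi)=\max_{i,j}\big(J_i^\pi(r,P)-J_j^\pi(r,P)\big).
$$

A policy is *fair* if $\Delta(\pi)\le\epsilon$. Since returns lie in $[0,H]$, we take $\epsilon\le H$. Let $\pi^*$ maximize $v$ among fair policies. The regret of $\pi^1,\dots,\pi^K$ is $Reg(K)=\sum_k\big(v(\pi^*)-v(\pi^k)\big)$.

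**Assumption 2.1** (Strictly fair initial policy). *The learner knows a policy $\pi^0$ and a number $\epsilon^0$ with $\Delta(\pi^0)\le\epsilon^0<\epsilon$. We write $\eta=\epsilon-\epsilon^0$.*

## 3 Algorithm and guarantees for the unknown model

Let $N^k(x)$ count the visits to $x$ before episode $k$, and let $N^k(x,s')$ count those followed by $s'$. Let $\hat r^k,\hat l^k,\hat P^k$ be the empirical averages, which are zero at unvisited cells. For $\delta\in(0,1)$, put

$$
C=\log\frac{4Z^2S^2AHK}{\delta},\qquad \beta^k(x)=\sqrt{\frac{C}{\max\{N^k(x),1\}}}.
$$

Two scale parameters $c$ and $\alpha$ define a pessimistic gap and an optimistic value:

$$
\begin{aligned}
G^k(\pi)&=\max_{i,j}\Big(J_i^\pi(\hat r^k+c\beta^k,\hat P^k)-J_j^\pi(\hat r^k-c\beta^k,\hat P^k)\Big),\\
U^k(\pi)&=J^\pi(\hat l^k+\alpha\beta^k,\hat P^k).
\end{aligned}
$$

In episode $k$ the algorithm plays any $\pi^k\in\arg\max_{\pi\in\Pi^k}U^k(\pi)$, where

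$$
\Pi^k=\begin{cases}\{\pi^0\}&\text{if }G^k(\pi^0)>\epsilon-\eta/2\quad\text{(fallback)},\\ \{\pi:G^k(\pi)\le\epsilon\}&\text{otherwise.}\end{cases}
$$

Algorithm 1 of Satija et al. is the case

$$
c=1+ZSH,\qquad \alpha=\alpha_l:=(1+ZSH)(1+8H/\eta).\tag{2}
$$

**Theorem 3.1** (Fairness). *Let $c\ge1+SH$. With probability at least $1-\delta$, every policy in $\Pi^1\cup\dots\cup\Pi^K$ is fair.*

The proof is in Appendix A.2. The theorem covers the constants (2) for every $Z$.

**Theorem 3.2** (Regret). *Let $c\ge1+SH$ and $\alpha\ge c(1+4ZH/\eta)$. With probability at least $1-\delta$, the conclusion of Theorem 3.1 holds and*

$$
Reg(K)\le22\,\alpha H\sqrt C\,\Big(\sqrt{ZSAK}+HZS^2AC\Big).
$$

The proof is in Appendix A.3. The published rate follows by substitution.

**Corollary 3.3** (The published bound). *Let $\alpha=\alpha_l$. Suppose either that $c=1+SH$, with $Z$ arbitrary, or that $c=1+ZSH$ and $Z=2$. With probability at least $1-\delta$, all deployed policies are fair and*

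$$
Reg(K)=\tilde{\mathcal O}\left(\frac{H^3}{\eta}\sqrt{Z^3S^3AK}+\frac{H^4Z^2S^3A}{\eta}\right).
$$

*Proof.* In both cases $Zc\le2(1+ZSH)$ and $c\le 1+ZSH$, so Theorem 3.2 applies. Since $\eta\le H$, we have $\alpha_l\le18ZSH^2/\eta$. $\square$

The first term is that of Satija et al. The second is smaller than their $H^5Z^5S^3A/\min\{\eta,\eta^2\}$. The choice $c=1+SH$ is enough for fairness because the group never changes, so a cell has $S$ possible successors rather than $ZS$. Some change to (2) is necessary.

**Proposition 3.4** (Failure of the original constants). *There is an instance with $Z=100$, $S=H=1$, $A=2$ and $\eta=1/8$ such that, for every $K$ and $\delta$, the algorithm with constants (2) has $Reg(K)\ge3K/4$ with probability at least $1-\delta/K$.*

Appendix B gives the instance and locates the gap in the original argument. The proofs of the positive results do not depend on it.

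## 4 Discussion

The algorithm evaluates its bonus under $\hat P^k$, while the counts grow along trajectories drawn from $P$. Bridging the two is the main work in the analysis. A direct use of the value-difference bound would lose a factor of order $SH$ in the leading term. The likelihood ratio costs only an additive term, and it also accounts for the randomness of the visit counts.

Lemma A.3 holds for every rule that selects policies from past data. It can therefore be reused for other methods that plan in an empirical model. We have not tried to improve the leading term, which would call for tighter confidence radii.

# A Proofs of the guarantees

Throughout, $c\ge1+SH$, and we write

$$
B_z^k(\pi)=J_z^\pi(\beta^k,\hat P^k),\qquad B^k(\pi)=\frac1Z\sum_zB_z^k(\pi).
$$

## A.1 The good event

**Lemma A.1.** *With probability at least $1-5\delta/8$, for all $k,\pi,z$ and $g\in\{r,l\}$,*

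$$
\big|J_z^\pi(\hat g^k,\hat P^k)-J_z^\pi(g,P)\big|\le cB_z^k(\pi).\tag{3}
$$

*Proof.* Fix a cell and $n\le K$, and apply Azuma–Hoeffding to the first $n$ visits. The probability that they occur and give an estimation error above $\sqrt{C/n}$ is at most $2e^{-C}$ for each reward, and at most $2e^{-2C}$ for each transition probability. The union bound gives

$$
DK\big(4e^{-C}+2Se^{-2C}\big)\le5DKe^{-C}=\frac{5\delta}{4ZS}\le\frac{5\delta}8.
$$

Outside this event, every entry of $\hat r^k,\hat l^k,\hat P^k$ at $x$ is within $\beta^k(x)$ of the truth. This includes unvisited cells, where $\beta^k(x)>1$.

Fix $k,\pi,z,g$. Let $d$ be the occupancy measure of $\pi$ under $\hat P^k$. Let $V_h(s)\in[0,H]$ be the true expected $g$-return of $\pi$ from step $h$ and state $s$ in group $z$, with $V_{H+1}=0$. Put $\phi_h=\sum_{s,a}d(x)V_h(s)$, where $x=(h,z,s,a)$. The Bellman equation and (1) give, respectively,

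$$
\phi_h=\sum_{s,a}d(x)\big[g(x)+PV_{h+1}(x)\big],\qquad \phi_{h+1}=\sum_{s,a}d(x)\,\hat P^kV_{h+1}(x).
$$

Summing $\phi_h-\phi_{h+1}$ over $h$ yields

$$
J_z^\pi(g,P)=\phi_1=\sum_{h,s,a}d(x)\big[g(x)+(P-\hat P^k)V_{h+1}(x)\big].
$$

The bracket is within $(1+SH)\beta^k(x)$ of $\hat g^k(x)$, which proves (3). $\square$

## A.2 Proof for Theorem 3.1

On the event of Lemma A.1, every policy satisfies

$$
\Delta(\pi)\le G^k(\pi)\le\Delta(\pi)+2cZB^k(\pi).\tag{4}
$$

Indeed, by (3), the $(i,j)$ term of $G^k$ exceeds the true difference by an amount in $[0,2c(B_i^k+B_j^k)]$ when $i\ne j$. When $i=j$ the excess is exactly $2cB_i^k$. Both are at most $2c\sum_zB_z^k$.

Each policy in $\Pi^k$ either is $\pi^0$ or satisfies $\Delta(\pi)\le G^k(\pi)\le\epsilon$. $\square$

## A.3 Proof for Theorem 3.2

**Lemma A.2** (Regret of one episode). *Let $\alpha\ge c(1+4ZH/\eta)$. On the event of Lemma A.1, for every $k$,*

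$$
v(\pi^*)-v(\pi^k)\le2\alpha B^k(\pi^k).
$$

*Proof.* Drop the superscript $k$ from $B,G,U$, and set $t(\pi)=4cZB(\pi)/\eta$. The condition on $\alpha$ gives $Ht(\pi)\le(\alpha-c)B(\pi)$. Hence (4) and (3) yield

$$
G(\pi)\le\Delta(\pi)+\tfrac\eta2\,t(\pi),\qquad v(\pi)+Ht(\pi)\le U(\pi)\le v(\pi)+2\alpha B(\pi).\tag{5}
$$

In a fallback episode, $G(\pi^0)>\epsilon^0+\eta/2$ forces $t(\pi^0)>1$. The regret is then at most $H\le Ht(\pi^0)\le\alpha B(\pi^0)$.

In any other episode, let $t=t(\pi^*)$. Mix the occupancy measures of $\pi^*$ and $\pi^0$ under $\hat P^k$ in the ratio $1:t$, and let $\pi$ be the resulting policy. As functions of the occupancy measure, $G$ is convex and $U$ is linear. Using (5), which also gives $U(\pi^0)\ge0$, we obtain

$$
G(\pi)\le\frac{(\epsilon+t\eta/2)+t(\epsilon-\eta/2)}{1+t}=\epsilon,\qquad U(\pi)\ge\frac{v(\pi^*)+Ht}{1+t}\ge v(\pi^*).
$$

Thus $\pi\in\Pi^k$, and $v(\pi^*)\le U(\pi)\le U(\pi^k)\le v(\pi^k)+2\alpha B(\pi^k)$. $\square$

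**Lemma A.3** (Sum of the bonuses). *Let each $\pi^k$ be chosen in any way before episode $k$. With probability at least $1-e^{-C}$,*

$$
\sum_{k=1}^KB^k(\pi^k)\le11H\sqrt C\,\Big(\sqrt{ZSAK}+DSC\Big).
$$

*Proof.* **Part 1: Change of measure.** Smooth the empirical kernel into the probability kernel

$$
Q^k(s'|x)=\frac{N^k(x,s')+\theta}{N^k(x)+S\theta},\qquad\theta=\frac1{SH}.
$$

Let $p_k$ and $q_k$ be the laws of a trajectory $\tau=(x_1,\dots,x_H,s_{H+1})$ of $\pi^k$ under $P$ and $Q^k$, respectively. Put

$$
f_k(\tau)=\frac1{2H\sqrt C}\sum_{h=1}^H\beta^k(x_h)\in[0,\tfrac12],\qquad m_k=\sum_\tau q_k(\tau)f_k(\tau).
$$

Entrywise, $\hat P^k\le(1+1/H)Q^k$. By (1) and $(1+1/H)^H\le e$,

$$
B^k(\pi^k)\le e\,J^{\pi^k}(\beta^k,Q^k)=2eH\sqrt C\,m_k.\tag{6}
$$

Given the past, the observed trajectory $\tau_k$ has law $p_k$. So the nonnegative variable

$$
Y_k=e^{m_k}\,\frac{q_k(\tau_k)}{p_k(\tau_k)}\,\big(1-f_k(\tau_k)\big)
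$$

has conditional mean at most $e^{m_k}(1-m_k)\le1$. By Markov's inequality, $\prod_kY_k\le e^C$ with probability at least $1-e^{-C}$. Taking logarithms, and using $-\log(1-u)\le2u$ on $[0,\frac12]$, we get

$$
\sum_km_k\le C+2\sum_kf_k(\tau_k)+\log\prod_k\frac{p_k(\tau_k)}{q_k(\tau_k)}.\tag{7}
$$

**Part 2: Counting.** We bound the last two terms deterministically, one cell at a time. Suppose $x$ is visited $n=n(x)\ge1$ times in all, and $n_s$ of these visits lead to state $s$. At its successive visits, $N^k(x)$ equals $0,1,\dots,n-1$.

The cell contributes $\frac1{2H}\big(1+\sum_{j=1}^{n-1}j^{-1/2}\big)\le\sqrt n/H$ to $\sum_kf_k(\tau_k)$. There are $HK$ visits in total, so Cauchy–Schwarz gives

$$
\sum_kf_k(\tau_k)\le\frac{\sqrt{D\cdot HK}}H=\sqrt{ZSAK}.
$$

In the likelihood ratio, the initial-state and action probabilities cancel. The factors of $Q^k$ at $x$ multiply to

$$
\frac{\prod_s\prod_{j=0}^{n_s-1}(j+\theta)}{\prod_{j=0}^{n-1}(j+S\theta)}
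\;\ge\;\Big(\frac\theta K\Big)^S\frac{\prod_sn_s!}{n!}
\;\ge\;\Big(\frac\theta K\Big)^S\prod_sP(s|x)^{n_s}.
$$

For the first inequality, the denominator is at most $n!$ because $S\theta\le1$, and each nonempty inner product is at least $\theta(n_s-1)!\ge\theta\,n_s!/K$. The second inequality says that a multinomial probability is at most one.

The last product consists exactly of the factors of $P$ at $x$. Each cell therefore adds at most $S\log(SHK)\le SC$ to the logarithm in (7). Hence

$$
\sum_km_k\le C+2\sqrt{ZSAK}+DSC\le2\big(\sqrt{ZSAK}+DSC\big).
$$

Combine this with (6) and $4e<11$. $\square$

The events of Lemmas A.1 and A.3 hold together with probability at least $1-5\delta/8-\delta/16>1-\delta$. Fairness follows from (4). Summing Lemma A.2 over $k$ and applying Lemma A.3 proves Theorem 3.2. $\square$

## A.4 Extension to non-uniform groups

For a known group distribution, Satija et al. (Appendix C.7) use the weighted returns $\Pr(z)J_z^\pi$ in the fairness constraint, and their sum as the objective. In that formulation, set $B^k=\sum_z\Pr(z)B_z^k$.

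Lemmas A.1 and A.3 do not use uniformity. Multiplying (3) by $\Pr(z)$ gives (4) with $2c$ in place of $2cZ$. Lemma A.2, now with $t(\pi)=4cB(\pi)/\eta$, then needs only $\alpha\ge c(1+4H/\eta)$. The constants (2) satisfy this. So for the weighted formulation, fairness and the bound of Corollary 3.3 hold with the original constants for every $Z$.

# B Why the original constants are not enough

The proof of Lemma C.7 of Satija et al. constructs a mixture that satisfies the constraint for one pair of groups, and then treats it as a member of $\Pi^k$. It also applies the optimality of $\pi^k$ to the return of that pair alone. Neither step is justified in general, and the following instance shows that the conclusion can fail.

*Proof of Proposition 3.4.* Take $Z=100$, $S=H=1$ and actions $\{0,1\}$. In every group, action $a$ gives the noiseless rewards $r=l=a$. A policy is a vector $y\in[0,1]^{100}$, where $y_z$ is the probability of action 1 in group $z$. Let $\epsilon=1/4$ and $\epsilon^0=1/8$. Let $\pi^0$ have $y_1=0$ and $y_z=1/8$ for $z\ge2$. The policy $y\equiv1$ is fair and has value 1. The constants (2) are $c=101$ and $\alpha=65c$.

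Write cells as $(z,a)$. Call episode $k$ *regular* if no $z\ge2$ has

$$
N^k(z,1)\ge\max\{N^k(z,0),\,4c^2C\}.
$$

**Part 1: If episode $k$ is regular and $N^k(1,1)=0$, then $\pi^k$ has $y_1=0$ and all $y_z\le1/4$.**

This is clear in a fallback episode, so assume $G^k(\pi^0)\le3/16$. Define

$$
W_z(u)=c\big[(1-u)\beta^k(z,0)+u\beta^k(z,1)\big],\qquad b=W_1(0).
$$

For $z\ge2$, the $(z,1)$ term of $G^k(\pi^0)$ gives $\hat r^k(z,1)/8+W_z(1/8)+b\le3/16$. This is impossible if cell $(z,1)$ is unvisited. So $\hat r^k(z,1)=\hat l^k(z,1)=1$, and

$$
W_z(1/8)+b\le1/16.\tag{8}
$$

In particular $c\beta^k(z,1)\le1/2$, that is, $N^k(z,1)\ge4c^2C$. Regularity then gives $N^k(z,1)<N^k(z,0)$, so $W_z$ is increasing. The function $W_1$ is strictly increasing as well, since $W_1(1)=c\sqrt C>b$.

The empirical rewards of group 1 are zero. The algorithm therefore maximizes

$$
F(y)=65W_1(y_1)+\sum_{z\ge2}\big(y_z+65W_z(y_z)\big).
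$$

Its constraint is that $[-W_1(y_1),W_1(y_1)]$ and the intervals $[y_z-W_z(y_z),\,y_z+W_z(y_z)]$ for $z\ge2$ all lie in one interval of length $1/4$.

Define $y^\circ$ by $y_1^\circ=0$ and $y_z^\circ+W_z(y_z^\circ)=1/4-b$ for $z\ge2$. By (8), this has a solution $y_z^\circ\in[1/8,1/4]$. The corresponding lower endpoint is $2y_z^\circ-1/4+b\ge0$. All the intervals thus lie in $[-b,1/4-b]$, so $y^\circ$ is feasible.

Now let $y$ be any feasible policy, and put $\sigma=W_1(y_1)-b\ge0$. For $z\ge2$, feasibility gives

$$
y_z+W_z(y_z)\le\tfrac14-b-\sigma=y_z^\circ+W_z(y_z^\circ)-\sigma.
$$

Hence $y_z\le y_z^\circ\le1/4$ and $W_z(y_z)\le W_z(y_z^\circ)$. It follows that

$$
F(y)\le F(y^\circ)+65\sigma-99\sigma.
$$

Every maximizer therefore has $\sigma=0$, which means $y_1=0$.

**Part 2: With high probability, all episodes are regular.**

Let $T$ be the first irregular episode, or $K+1$ if there is none. By Part 1 and induction, every policy played before $T$ has $y_1=0$ and all $y_z\le1/4$. Since $2u+\frac23(1-u)\le1$ for $u\le1/4$, the process

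$$
M_k=\sum_{z\ge2}2^{N^k(z,1)}(2/3)^{N^k(z,0)},
$$

stopped at $T$, is a nonnegative supermartingale with $M_1=99$. If $T\le K$, then $M_T\ge(4/3)^{4c^2C}\ge e^C$. Markov's inequality gives $\Pr(T\le K)\le99e^{-C}\le\delta/K$.

When $T>K$, every deployed policy has value at most $1/4$, so $Reg(K)\ge3K/4$. $\square$
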